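# A Short Primal Proof of the Working Set Bound for Structural Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Structural support vector machines can be trained efficiently because a cutting plane method needs only polynomially many of their exponentially many constraints. Tsochantaridis, Joachims, Hofmann and Altun proved this by analyzing line searches in the dual. We derive all four of their bounds, with the same constants, by comparing two consecutive primal solutions. A violated constraint can be satisfied only by moving the weight vector or by raising one slack variable, and the objective increases in either case. The argument needs no dual program, search direction or step size. One further lemma carries it over to the variant of the algorithm that optimizes one block of dual variables at a time. For that variant with quadratic penalties, the original proof and the original pseudo-code use different notions of slack. We prove the stated bounds for the first notion. For the second we show that they are false, and that they hold up to a factor of at most four.

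## 1. Introduction

We consider the problem of training a large margin predictor from examples $(\mathbf x_1,\mathbf y_1),\ldots,(\mathbf x_n,\mathbf y_n)$ whose outputs lie in a very large set $\mathcal Y$, such as the set of parse trees. The training problem is a quadratic program with a constraint for each example and each incorrect output. Tsochantaridis et al. (2005) solve it by repeatedly adding a constraint that is violated by more than $\varepsilon$ to a working set. Their main result, Theorem 18, bounds the number of additions independently of $|\mathcal Y|$. Its proof derives the dual programs (their Propositions 4–9), develops estimates for line searches (Lemma 10 and Corollaries 11–13), and bounds the slope and curvature along suitable dual directions (Propositions 14–17).

Later analyses of structural SVMs have also worked in the dual. Joachims et al. (2009) and Teo et al. (2010) obtain $O(1/\varepsilon)$ rates in this way for related algorithms, whose cuts involve all examples at once. The simplest treatment we know is the Frank-Wolfe analysis of Lacoste-Julien et al. (2013), whose block step can replace the directions of the original proof when penalties are linear. That route still requires writing the dual over a product of simplices, relating its gradient to the violations, bounding its curvature, and choosing a step size clipped to $[0,1]$. Quadratic penalties lead to a different dual and need their own line search. For bundle methods, Du and Ruszczyński (2017, Lemma 2) similarly optimize a clipped weight that mixes two cuts.

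The work closest to ours is the primal analysis of null steps in proximal bundle methods by Liang and Monteiro (2021, Section 4); see also Liao and Zheng (2026, Lemmas 2 and 3). These authors combine the quadratic growth of a relaxed objective with a Lipschitz estimate, and we use the same two ingredients. Similar reasoning appears in the outer approximation method of Haugazeau (1968) and in the core-set argument of Bădoiu et al. (2002). Treating quadratically penalized slacks as extra coordinates is also classical (e.g. Freund and Schapire, 1999).

The bundle analyses bound the model error after a step by the length of that step. Here the violation is measured before the step, and a slack variable may absorb it while the weight vector does not move at all. Our contribution is to keep the slack increment in both the growth inequality and the Lipschitz estimate. A single elementary inequality then gives the original constants for each type of penalty.

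Section 2 puts the four training problems into a common form. Section 3 contains the complete proof for the algorithm that solves each relaxation fully. Section 4 treats the variant that performs subspace ascent.

## 2. Large Margin Problems in a Common Form

### 2.1 Loss Functions and Re-scaling

Let $\Psi$ be a joint feature map with values in a Hilbert space, and put $\delta\Psi_i(\mathbf y)=\Psi(\mathbf x_i,\mathbf y_i)-\Psi(\mathbf x_i,\mathbf y)$. Let $\triangle\ge0$ be a loss function with $\triangle(\mathbf y,\mathbf y)=0$. As in the original theorem, we assume that

$$\bar R=\max_{i,\mathbf y}\|\delta\Psi_i(\mathbf y)\|\qquad\text{and}\qquad\bar\triangle=\max_{i,\mathbf y}\triangle(\mathbf y_i,\mathbf y)$$

are finite. Fix $C>0$ and write $c=C/n$. The exponent $p\in\{1,2\}$ selects linear or quadratic penalties. Each training problem minimizes, over $z=(\mathbf w,\boldsymbol\xi)$,

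$$Q(z)=\frac12\|\mathbf w\|^2+\frac cp\sum_{i=1}^n\xi_i^p\qquad\text{s.t.}\quad\xi_i\ge0,\quad\xi_i\ge h_{i\mathbf y}(\mathbf w)\quad\forall i,\mathbf y.$$

The affine functions $h_{i\mathbf y}$ and a common Lipschitz constant $L$ for them are as follows.

| Problem | $h_{i\mathbf y}(\mathbf w)$ | $L$ |
|---|---|---|
| $\mathrm{SVM}_p^{\triangle s}$ (slack re-scaling) | $\triangle(\mathbf y_i,\mathbf y)^{1/p}\,(1-\langle\mathbf w,\delta\Psi_i(\mathbf y)\rangle)$ | $\bar\triangle^{1/p}\bar R$ |
| $\mathrm{SVM}_p^{\triangle m}$ (margin re-scaling) | $\triangle(\mathbf y_i,\mathbf y)^{1/p}-\langle\mathbf w,\delta\Psi_i(\mathbf y)\rangle$ | $\bar R$ |

In all four cases, the point $z^\circ$ with $\mathbf w=0$ and every slack equal to $\bar\triangle^{1/p}$ is feasible, and

$$Q(z^\circ)=C\bar\triangle/p.\tag{1}$$

### 2.2 Relaxations

Given finite working sets $S=(S_1,\ldots,S_n)$ with $S_i\subseteq\mathcal Y$, define

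$$g_i(\mathbf w)=\max\bigl(\{0\}\cup\{h_{i\mathbf y}(\mathbf w):\mathbf y\in S_i\}\bigr),\qquad K_S=\{z:\ \xi_i\ge g_i(\mathbf w)\ \ \forall i\}.$$

Each $g_i$ is convex and $L$-Lipschitz, being a maximum of such functions. The set $K_S$ is therefore convex, and it contains $z^\circ$. The minimizer of $Q$ on $K_S$ is obtained by minimizing the continuous, strongly convex function $\frac12\|\mathbf w\|^2+\frac cp\sum_i g_i(\mathbf w)^p$ and setting $\xi_i=g_i(\mathbf w)$.

## 3. Cutting Plane Algorithm with Full Optimization

### 3.1 Algorithm

In this notation, the algorithm of Tsochantaridis et al. (2005) with precision $\varepsilon>0$ reads as follows.

> **Algorithm 1.** Start with $\mathbf w=0$ and all $S_i$ empty. Make passes over $i=1,\ldots,n$ until a whole pass brings no update. At example $i$:
>
> 1. Find $\hat{\mathbf y}\in\operatorname{argmax}_{\mathbf y}h_{i\mathbf y}(\mathbf w)$.
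> 2. If $h_{i\hat{\mathbf y}}(\mathbf w)>g_i(\mathbf w)+\varepsilon$, make an *update*: add $\hat{\mathbf y}$ to $S_i$ and recompute $\mathbf w$ by
>    - Variant (a), full optimization: minimizing $Q$ over $K_S$; or
>    - Variant (b), subspace ascent: maximizing the dual over the variables of example $i$.

The original implementation of Variant (a) finds the minimizer through the dual, but the way it is found does not affect the count. We analyze Variant (a) in this section.

### 3.2 Correctness and Complexity

Fix one update, made at example $i$, and let $S$ denote the working sets before it. Write $h=h_{i\hat{\mathbf y}}$ for the new constraint and $g$ for the function $g_i$ *before* the update. Let $z=(\mathbf w,\boldsymbol\xi)$ and $z'=(\mathbf w',\boldsymbol\xi')$ be the old and new solutions, and put

$$d=\|\mathbf w'-\mathbf w\|,\qquad G=Q(z')-Q(z).$$

The new solution satisfies both the old constraints and the new one, so

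$$\xi_i'\ge g(\mathbf w')\qquad\text{and}\qquad\xi_i'\ge h(\mathbf w').\tag{2}$$

We first show that the gain $G$ accounts for both the movement of $\mathbf w$ and the additional slack.

**Lemma 1** *The gain satisfies*

$$G\ge\frac{d^2}2+\frac c2(\xi_i'-\xi_i)^2\qquad\text{for }p=2,\tag{3}$$

$$G\ge\frac{d^2}2+\frac cp\bigl((\xi_i')^p-g(\mathbf w')^p\bigr)\qquad\text{for }p=1,2.\tag{4}$$

**Proof** Since $z$ minimizes $Q$ on the convex set $K_S$, we have $\langle\nabla Q(z),\tilde z-z\rangle\ge0$ for every $\tilde z\in K_S$. Expanding the quadratic function $Q$ around $z$ thus gives

$$Q(\tilde z)\ge Q(z)+\frac12\|\tilde{\mathbf w}-\mathbf w\|^2+(p-1)\frac c2\|\tilde{\boldsymbol\xi}-\boldsymbol\xi\|^2.\tag{5}$$

For (3), take $\tilde z=z'$. For (4), take $z'$ with its $i$-th slack lowered to $g(\mathbf w')$. Both points lie in $K_S$. ■

It remains to see that the movement and the additional slack cannot both be small.

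**Proposition 2 (Quadratic penalties)** *If $p=2$, then $\varepsilon^2\le2(L^2+1/c)\,G$.*

**Proof** Put $r=\xi_i'-\xi_i$. The update test with $g(\mathbf w)=\xi_i$, the Lipschitz property and (2) give

$$\varepsilon<h(\mathbf w)-\xi_i\le Ld+h(\mathbf w')-\xi_i\le Ld+r.$$

By the Cauchy-Schwarz inequality and (3), $\varepsilon^2\le(L^2+1/c)(d^2+cr^2)\le2(L^2+1/c)\,G$. ■

**Proposition 3 (Linear penalties)** *If $p=1$, then $\varepsilon^2\le\max\{2\varepsilon/c,\,8L^2\}\,G$.*

**Proof** Put $r=\xi_i'-g(\mathbf w')\ge0$. Since $h-g$ is $2L$-Lipschitz, the update test and (2) give

$$\varepsilon<h(\mathbf w)-g(\mathbf w)\le2Ld+h(\mathbf w')-g(\mathbf w')\le2Ld+r.\tag{6}$$

Multiply by $2\varepsilon$, use $4\varepsilon Ld\le\varepsilon^2+4L^2d^2$, and then apply (4):

$$\varepsilon^2\le8L^2\cdot\frac{d^2}2+\frac{2\varepsilon}c\cdot cr\le\max\{2\varepsilon/c,\,8L^2\}\,G.\qquad■$$

Summing over the updates yields Theorem 18 of Tsochantaridis et al. (2005).

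**Theorem 4** *Algorithm 1 with full optimization terminates. For $\mathrm{SVM}_1^{\triangle s}$, $\mathrm{SVM}_1^{\triangle m}$, $\mathrm{SVM}_2^{\triangle s}$ and $\mathrm{SVM}_2^{\triangle m}$, respectively, the number of constraints it adds is at most*

$$\max\left\{\frac{2n\bar\triangle}\varepsilon,\frac{8C\bar\triangle^3\bar R^2}{\varepsilon^2}\right\},\quad\max\left\{\frac{2n\bar\triangle}\varepsilon,\frac{8C\bar\triangle\bar R^2}{\varepsilon^2}\right\},\quad\frac{C\bar\triangle^2\bar R^2+n\bar\triangle}{\varepsilon^2},\quad\frac{C\bar\triangle\bar R^2+n\bar\triangle}{\varepsilon^2}.$$

**Proof** The optimal value of the relaxation starts at $0$ and never exceeds $C\bar\triangle/p$, by (1). The gains of the first $T$ updates therefore sum to at most $C\bar\triangle/p$. Since $C/c=n$, Propositions 3 and 2 give

$$T\le\max\left\{\frac{2n\bar\triangle}\varepsilon,\frac{8C\bar\triangle L^2}{\varepsilon^2}\right\}\quad(p=1),\qquad T\le\frac{C\bar\triangle L^2+n\bar\triangle}{\varepsilon^2}\quad(p=2).$$

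Now insert the values of $L$ from Section 2.1. The algorithm stops because only a pass containing an update is followed by another pass. ■

At termination, no constraint of the full problem is violated by more than $\varepsilon$. Moreover, $Q(z)$ is at most the optimal value of the full problem, because $z$ solves a relaxation.

## 4. Cutting Plane Algorithm with Subspace Ascent

Variant (b) is defined in terms of multipliers, so we now need notation for them. Freezing the multipliers of the other examples only adds an affine function to $Q$, which leaves the proof of Lemma 1 intact.

### 4.1 Dual Programs

For multipliers $\alpha\ge0$ supported on the working sets, let

$$\mathcal L_\alpha(z)=Q(z)+\sum_j\sum_{\mathbf y\in S_j}\alpha_{j\mathbf y}\bigl(h_{j\mathbf y}(\mathbf w)-\xi_j\bigr),\qquad\Theta(\alpha)=\inf_{\mathbf w,\ \boldsymbol\xi\ge0}\mathcal L_\alpha(z).$$

Maximizing $\Theta$ is the dual program of Tsochantaridis et al. (2005). Under slack re-scaling, their variables are ours multiplied by $\triangle(\mathbf y_j,\mathbf y)^{1/p}$.

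Variant (b) starts at $\alpha=0$. An update at example $i$ maximizes $\Theta$ over $(\alpha_{i\mathbf y})_{\mathbf y\in S_i}$, with $S_i$ already enlarged, and keeps all other multipliers fixed. The current weight vector is the $\mathbf w$-part of a minimizer of $\mathcal L_\alpha$, and this part is unique. For $p=2$ the slack part is also unique, namely

$$\xi_j=\frac1c\sum_{\mathbf y\in S_j}\alpha_{j\mathbf y}.\tag{7}$$

We call (7) the *dual slack*. After full optimization it equals $g_j(\mathbf w)$. Under subspace ascent the two may differ, since updates at other examples change $\mathbf w$. The original pseudo-code compares a new constraint with $g_i(\mathbf w)$, whereas the original proof (their Proposition 14) takes the slack in this test to be (7). We treat both readings.

We use the standard duality theorem for quadratic programs (Bertsekas, 1999, Chapter 5), in the following form. A convex quadratic function that is bounded below on a nonempty polyhedron attains its minimum there. If some of the defining inequalities are dualized, the dual maximum is attained and equals this minimum, and every primal solution minimizes the Lagrangian of every dual solution. This applies here because $\mathbf w$ can be restricted to the span of the finitely many vectors $\delta\Psi_j(\mathbf y)$ in use.

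### 4.2 Complexity

Consider an update at example $i$ that changes $\alpha$ to $\alpha'$, and define $h$ and $g$ as before.

**Lemma 5** *Let $z$ minimize $\mathcal L_\alpha$ subject to $\boldsymbol\xi\ge0$. Then (2), (3) and (4) hold with $G=\Theta(\alpha')-\Theta(\alpha)$ for some such minimizer $z'$ of $\mathcal L_{\alpha'}$.*

**Proof** Let $P$ be $\mathcal L_\alpha$ with the multiplier terms of example $i$ removed. Whenever $\tilde{\boldsymbol\xi}\ge0$ and $\tilde\xi_i\ge g(\tilde{\mathbf w})$,

$$P(\tilde z)\ge\mathcal L_\alpha(\tilde z)\ge\Theta(\alpha)+\frac12\|\tilde{\mathbf w}-\mathbf w\|^2+(p-1)\frac c2\|\tilde{\boldsymbol\xi}-\boldsymbol\xi\|^2.\tag{8}$$

The first inequality holds because the removed terms are nonpositive. The second is the expansion used for (5), as $\mathcal L_\alpha-Q$ is affine.

The update solves the dual of the problem of minimizing $P$ subject to $\boldsymbol\xi\ge0$ and the constraints in the enlarged set $S_i$. This problem is feasible, and it is bounded below by (8). By duality it has a solution $z'$ that minimizes $\mathcal L_{\alpha'}$ and satisfies $P(z')=\Theta(\alpha')$. Feasibility of $z'$ gives (2). Since $P$ depends on $\xi_i$ only through $c\,\xi_i^p/p$, the two choices of $\tilde z$ from Lemma 1 turn (8) into (3) and (4). ■

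**Theorem 6** *Algorithm 1 with subspace ascent terminates, and its number of updates is bounded as follows.*

1. *For $p=1$, the bounds of Theorem 4 hold.*
2. *For $p=2$, the bounds of Theorem 4 hold if the update test uses the dual slack (7).*
3. *For $p=2$ and the test with $g_i(\mathbf w)$, they hold with $\bar R^2$ replaced by $4\bar R^2$.*

**Proof** We have $\Theta(0)=0$ and $\Theta(\alpha)\le\mathcal L_\alpha(z^\circ)\le Q(z^\circ)$, so the gains again sum to at most $C\bar\triangle/p$. Proposition 3 follows from (2), (4) and the test $h(\mathbf w)>g(\mathbf w)+\varepsilon$. Proposition 2 follows from (2), (3) and the test $h(\mathbf w)>\xi_i+\varepsilon$. Lemma 5 and the summation in Theorem 4 thus prove the first two claims.

For the third, put $r=\xi_i'-g(\mathbf w')\ge0$. Since $g\ge0$, inequality (4) gives $2G\ge d^2+cr^2$. Applying Cauchy-Schwarz to (6) yields $\varepsilon^2\le2(4L^2+1/c)\,G$, and we sum as before. ■

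### 4.3 A Counterexample for the Remaining Case

The third part of Theorem 6 has a larger constant than the original statement. The following example, on which none of the preceding results depend, shows that some increase is necessary. We do not claim that the factor four is optimal.

**Proposition 7** *For $p=2$, subspace ascent with the test $h_{i\hat{\mathbf y}}(\mathbf w)>g_i(\mathbf w)+\varepsilon$ can add more constraints than the bounds of Theorem 4 allow.*

**Proof** Take $n=3$ and $\mathcal Y=\{0,1,2\}$, with all correct labels equal to $0$. Use the zero-one loss, so that the two re-scalings coincide. For small $t>0$, define $a_i=\delta\Psi_i(1)$ and $b_i=\delta\Psi_i(2)$ by

$$a_1=(1,0,0),\quad b_1=(-1,4t,t),\quad a_2=-b_2=(0,1,0),\quad a_3=-b_3=(3t,-3t,1).$$

Let $c=1-20t^2$ and $\varepsilon^2=1-t^2$. Then $\bar R^2=1+18t^2$, and both quadratic bounds equal

$$\frac{3(c\bar R^2+1)}{\varepsilon^2}=6-\frac{1080\,t^4}{1-t^2}<6.$$

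We show that all six constraints are added. Let $v$ be the contribution to $\mathbf w$ of the examples other than $i$. An update at $i$ sets $\mathbf w=v+\beta a_i+\gamma b_i$, where $\beta,\gamma\ge0$ maximize

$$\beta+\gamma-\frac{(\beta+\gamma)^2}{2c}-\frac12\|v+\beta a_i+\gamma b_i\|^2,\tag{9}$$

with the multiplier of any label outside $S_i$ held at zero.

*First pass.* If $\mathbf w$ is orthogonal to $a_i$ and $b_i$ when example $i$ is reached, both incorrect labels have violation $1>\varepsilon$. Break the tie in favor of label 1. Then $\beta=1/(\|a_i\|^2+1/c)=\frac12+O(t^2)$. With $\mu=c/(1+c)$, the three examples are reached at $\mathbf w=0$, $(\mu,0,0)$ and $(\mu,\mu,0)$, so the orthogonality holds each time. The pass ends at

$$\mathbf w=\tfrac12(1+3t,\ 1-3t,\ 1)+O(t^2).$$

*Second pass.* Suppose that example $i$ is reached with $\mathbf w$ bounded and $\langle a_i,\mathbf w\rangle=\frac12+O(t)$. Then label 2 is selected, and

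$$h_{i2}(\mathbf w)-g_i(\mathbf w)=\langle a_i-b_i,\mathbf w\rangle.$$

Also $\langle a_i,v\rangle=O(t)$. Up to an additive constant, the coefficients of (9) are therefore within $O(t)$ of those of $\beta+\gamma-\beta^2-\gamma^2$, so an update gives $\beta,\gamma=\frac12+O(t)$. Applying this to the three examples in turn yields the following values, with errors of order $t^2$ omitted.

| $i$ | $\langle a_i,\mathbf w\rangle$ | $\langle a_i-b_i,\mathbf w\rangle$ | $\mathbf w$ after the update |
|---|---|---|---|
| 1 | $(1+3t)/2$ | $1+t/2$ | $\bigl(O(t),\ (1+t)/2,\ (1+t)/2\bigr)$ |
| 2 | $(1+t)/2$ | $1+t$ | $\bigl(O(t),\ O(t),\ (1+t)/2\bigr)$ |
| 3 | $(1+t)/2$ | $1+t$ | not needed |

The second column confirms the supposition at each step. For sufficiently small $t$, every entry of the third column exceeds $1>\varepsilon$, so three more constraints are added. ■

The example does not depend on favorable tie-breaking. Giving label 2 the loss $1-t^2$ forces the choices in the first pass and affects the later computations only at order $t^2$.

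## 5. Conclusions

The working set bound for structural SVMs follows from two inequalities between consecutive primal solutions. If the weight vector moves by $d$ and the new constraint requires additional slack $r$, then the objective gains at least $d^2/2+cr^p/p$, while the violation was at most $(2/p)Ld+r$. Eliminating $d$ and $r$ gives all four bounds of Tsochantaridis et al. (2005) with their original constants. The same inequalities govern subspace ascent. The constants change only when subspace ascent is combined with quadratic penalties and recomputed slacks, and in that case the original ones are false.
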